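# Universal Empirical Dynamic Programming Is Polynomial in the Horizon Exactly under Doeblin's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a discounted Markov decision process with a general state space and a fixed number of actions can be solved from a simulator at a cost polynomial in the effective horizon $H$ and the inverse accuracy $1/\varepsilon$. No function class is supplied, no smoothness is assumed, and transition densities cannot be evaluated. For the MDPs whose next-state laws lie in a given set, we prove a dichotomy. If the set satisfies Doeblin's condition, the cost is polynomial and independent of the dimension. Otherwise it is at least $2^{H-4}$. For transition densities bounded by $C$, we obtain the cost $(2CH)^{O(C)}\varepsilon^{-2-\kappa}$ for every $\kappa>0$, and we show that the order $C$ of the horizon exponent is optimal. The algorithms are versions of value iteration that generate their own basis functions and nest the simulator only logarithmically deep.

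## I. Introduction

Simulation-based methods for continuous state Markov decision processes (MDPs) come in two kinds. Function fitting methods take time polynomial in the effective horizon $H=1/(1-\gamma)$, but they are only as good as the chosen function class. Tree search needs no function class, but its cost is exponential in $H$. Haskell, Jain, Sharma and Yu [1] set the goal of a *universal* method, one that is tractable and needs no problem-specific basis. Assuming bounded transition densities, they combine empirical value learning (EVL) with random features or kernels. Their guarantees, like those of [2], still depend on how well functions of bounded norm capture the Bellman updates. The dimension enters through that dependence.

In this paper we show that, for a fixed density bound, polynomial cost is attainable with no function class at all. We also identify exactly what the next-state laws must satisfy. The answer is Doeblin's classical condition [3]: a fixed fraction of each law has a bounded density with respect to a common measure. The remainder is arbitrary and may be deterministic.

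We review the closest results. Rust [4] broke the curse of dimensionality for bounded Lipschitz densities, but his algorithm evaluates the density. Bray [5] discusses how restrictive that class is. With a simulator alone, sparse sampling [6] and TrailBlazer [7] are dimension-free but exponential in $H$ in the worst case. The multilevel method of [8] costs $\varepsilon^{-c}$, with $c$ unbounded as $\gamma\to1$. For Lipschitz rewards and Wasserstein-nonexpansive dynamics in dimension $d$, the logarithm of the optimal cost has order $\min\{d,H\}\log(H/\varepsilon)$ [9]. Adding continuity in total variation lowers the exponent of $1/\varepsilon$ to two [10]. Polynomial dependence on $H$ is known under a bounded density condition when a class containing the optimal action-value function is supplied [11]. For transitions of exact rank $r$ and a supplied policy class, [12] obtains complexity $H^{\Theta(r)}$. We know of no earlier simulator-only bound for bounded densities that is dimension-free, needs no such class, and is even subexponential in $H$.

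Our method borrows several ideas. Nested expectations are evaluated by multilevel Monte Carlo [13], as in [8], [14]. Generating basis functions from residuals goes back to [15], [16]. Treating finitely many slow modes separately from a contracting remainder is the principle behind determining modes [17] and recursive projection [18]. We count basis functions by energy arguments of the kind used for weak regularity [19]. The new device is a *ladder iteration*, which performs arbitrarily many Bellman updates at a fixed nesting depth and needs function fits of only constant relative accuracy.

The main contribution is the dichotomy of Theorem 1. The second is the optimal order of the horizon exponent under the density assumption of [1] (Theorems 2 and 3).

Section II gives the model, and Section III the algorithms and results. Section IV contains a unified analysis, and Section V proves the lower bounds. Two Monte Carlo lemmas are proved in the appendix.

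## II. Preliminaries

Let $(\mathbb S,\mathbb A,Q,c,\gamma)$ be a discounted MDP. The state space $\mathbb S$ is standard Borel, for example a compact subset of $\mathbb R^d$. There are $A=|\mathbb A|\ge2$ actions, and the cost $c$ takes values in $[0,1]$. For bounded measurable $h$ on $\mathbb S$ and $q$ on $\mathbb S\times\mathbb A$, define
$$Qh(s,a)=\int h(y)\,Q(dy\,|\,s,a),\qquad Vq(s)=\min_a q(s,a),\qquad Tq=c+\gamma\,QVq .$$
Since
$$|Vq(s)-Vq'(s)|\le\max_a|q(s,a)-q'(s,a)|,\tag{1}$$
$T$ is a $\gamma$-contraction in the supremum norm. Its fixed point satisfies $0\le q^*\le H$, and $v^*=Vq^*$ is the optimal value function.

For a probability measure $\mu$ on $\mathbb S$, let $\bar\mu$ be its product with the uniform law on $\mathbb A$. We write $[x]_D$ for $x$ clipped to $[-D,D]$. Throughout, $\varepsilon,\delta\in(0,1]$.

A *query* at $(s,a)$ returns $c(s,a)$ and a fresh sample from $Q(\cdot\,|\,s,a)$. As in [1], the algorithm can also draw states from a given measure $\mu$. An *operation* is a query, a draw, or an elementary arithmetic step.

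Without smoothness, finitely many queries reveal nothing about the transitions at an unqueried state. The output must therefore be allowed to call the simulator. An *expression* is a function on $\mathbb S\times\mathbb A$ built from $0$ by finitely many applications of $T$, linear combinations, clipping, and powers of clipped functions. It is stored as a formula and evaluated by simulation.

**Definition 1.** An algorithm *solves* an MDP at cost $N$ if, with probability at least $1-\delta$, it returns within $N$ operations an expression $\hat q$ such that:

- $\|\hat q-q^*\|_\infty\le\varepsilon$;
- $\hat q$ can be evaluated at any $(s,a)$, with root mean square (RMS) error at most $\varepsilon$, in $N$ further operations.

A solution also yields a policy. Choose at each state the action that minimizes fresh evaluations of $\hat q$. The expected value of $q^*(s,a)-v^*(s)$ is then at most $2(1+\sqrt A)\varepsilon$, so the policy is $2(1+\sqrt A)H\varepsilon$-optimal from every state.

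Our lower bounds concern a much easier task, *coarse estimation*. Here $c$ is known in full, and one must estimate $v^*(s_0)$ at one given state within $H/6$, with probability at least $3/4$.

**Definition 2.** A set $\mathcal P$ of probability measures on $\mathbb S$ satisfies *Doeblin's condition* with a probability measure $\mu$ and $\theta\in(0,1)$ if
$$\mu(B)\le\theta\ \Longrightarrow\ P(B)\le1-\theta\qquad\text{for all }P\in\mathcal P\text{ and all Borel }B .$$

This is weaker than the minorization $P\ge\theta\mu$, which often carries the same name. Members of $\mathcal P$ may have disjoint supports, and the controlled chain may mix arbitrarily slowly or not at all.

## III. The Algorithms and Main Results

### A. The ladder iteration

Each nested application of $T$ multiplies the cost of evaluating an expression by a constant. Plain value iteration nests more than $H$ of them. We instead keep $m+1$ versions $u^0,\dots,u^m$ of the current iterate, where rung $u^i$ contains at most $i$ nested updates. One step moves every rung up, discards the old top, and creates a new bottom. Fitted corrections keep neighboring rungs geometrically close, so the top rung follows value iteration.

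The corrections come from a *fitting rule*. A rule has constants $\rho\in(0,1)$ and $M\ge1$, and it maintains a dictionary of expressions. Given an expression $f$, it either *accepts* and returns an approximation built from the dictionary, or *rejects* and enlarges the dictionary.

**Algorithm 1: Ladder EVL**

Let $m$ be the least integer with $\omega:=\rho^{m/2}\le\rho/(6MH)$, and let $K=\lceil H\log(2/\omega)\rceil$. Set $\bar q=0$ and $\Delta=H$. While $\Delta>\varepsilon$, perform the following *pass*.

1. Define $Fu=\big(T(\bar q+\Delta[u]_1)-\bar q\big)/\Delta$, and set $u^0=\dots=u^m=0$.
2. Repeat $K$ times:
   - Set $y^0=0$ and $y^i=Fu^{i-1}$ for $1\le i\le m$.
   - For $1\le i<m$, submit $f^i=(y^{i+1}-y^i)/(3\rho^{i-1})$ to the rule. If it rejects, abandon the pass and begin a new one. Otherwise let $\phi^i$ be its answer.
   - Set $u^i=y^i+\sum_{j=\max(i,1)}^{m-1}3\rho^{j-1}\phi^j$ for $0\le i\le m$.
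3. Set $\bar q\leftarrow\bar q+\Delta u^m$ and $\Delta\leftarrow\omega\Delta$.

Return $\hat q=\bar q$. The dictionary is kept from pass to pass.

Only the fitting rule calls the simulator. The other steps manipulate formulas.

### B. Codebook fitting under Doeblin's condition

Let $\bar Q$ be the transition kernel under uniformly random actions, and let
$$\nu=\sum_{t\ge0}2^{-t-1}\mu\bar Q^t .$$
One samples from $\nu$ by drawing from $\mu$ and simulating a geometric number of steps. Set
$$\rho=1-\theta/2,\qquad D=2A/\theta,\qquad M=4D/\theta .$$
Choose an even $p\ge2$ with $2A(1-\theta)^{p-1}\le\rho^p/4$, and put $\eta=\rho^p/(4pM^{p-1})$.

**Algorithm 2: Codebook rule.** The dictionary starts as $\{0\}$. On input $f$:

1. For each dictionary entry $\phi$, estimate $\int(f-\phi)^p\,d\bar\nu$ within $\rho^p/8$.
2. If some estimate is at most $7\rho^p/8$, accept and return that entry.
3. Otherwise reject. Keep every entry $\phi$, and for each one add
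$$\phi^+=\Big[\phi+\eta\,\big([(f-\phi)/M]_1\big)^{p-1}\Big]_D .$$

**Theorem 1.** *Let $\mathcal P$ be a nonempty set of probability measures on $\mathbb S$. Consider the MDPs with $Q(\cdot\,|\,s,a)\in\mathcal P$ for all $(s,a)$.*

*(i) If $\mathcal P$ satisfies Doeblin's condition with $(\mu,\theta)$, then Algorithms 1 and 2 solve each of these MDPs at cost*
$$(2H/\varepsilon)^{b}\log(2/\delta),$$
*where $b$ depends only on $A$ and $\theta$.*

*(ii) If $\mathcal P$ satisfies Doeblin's condition with no $(\mu,\theta)$, then for every $H\ge2$, coarse estimation over these MDPs requires at least $2^{H-4}$ queries.*

*Remarks.* 1. No set $\mathcal P$ has a complexity strictly between polynomial and exponential in $H$. 2. The algorithm never inspects the coordinates of a state, and it is not told which part of the transition law produced a sample. 3. Our exponent $b$ is very large. The next subsection finds its correct order for bounded densities.

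### C. Least squares with a learned basis

**Assumption 1.** For all $(s,a)$, the law $Q(\cdot\,|\,s,a)$ has a density with respect to $\mu$, and
$$\int\big(dQ(\cdot\,|\,s,a)/d\mu\big)^2d\mu\le C .$$

This holds when the densities are bounded by $C$, which is Assumption 1(i) of [1]. It also holds in every dimension for $s'=g(s,a)+\mathcal N(0,I)$ with $\|g\|_2\le r$, taking $\mu=\mathcal N(0,I)$ and $C=e^{r^2}$.

Let $\|\cdot\|_2$ now denote the norm of $\mathcal L_2(\bar\mu)$. Given $\rho$, set
$$M=\sqrt{AC},\qquad R=\lceil16AC/\rho^2\rceil,\qquad\tau=\rho/(8\sqrt R).$$

**Algorithm 3: Least squares rule.** The dictionary starts empty. Let $\Pi$ be the orthogonal projection onto its span. On input $f$:

1. From estimated normal equations, compute $\phi$ in the span with $\|\phi-\Pi f\|_2\le\tau$.
2. Estimate $\|f-\phi\|_2^2$ within $\rho^2/4$. If the estimate is at most $\rho^2/2$, accept and return $\phi$.
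3. Otherwise reject and add $f-\phi$ to the dictionary.

**Theorem 2.** *For every $\kappa>0$ there are $\rho$ and $b$, depending only on $A$ and $\kappa$, such that Algorithms 1 and 3 solve every MDP satisfying Assumption 1 at cost*
$$(2CH)^{bC}\,\varepsilon^{-2-\kappa}\log(2/\delta).$$

**Theorem 3.** *Let $n$ be an integer with $1\le n\le\min\{C-2,\,H-1\}$. Coarse estimation over the MDPs on $[0,1]$ with Lebesgue transition densities bounded by $C$ requires at least $\big((H-1)/n\big)^n$ queries.*

*Remarks.* 1. For fixed $A$ and $3\le C\le\sqrt H$, the optimal cost at any fixed small accuracy is therefore $H^{\Theta(C)}$. 2. No bound that holds uniformly over this class can be polynomial in $C$ and $H$ jointly. 3. The exponent of $1/\varepsilon$ cannot go below two, because the problem includes estimating a mean.

The smoothness condition on $Q$ used in [1] removes $C$ from the horizon exponent, in exchange for a polynomial in the dimension.

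**Theorem 4.** *Let $\mathbb S=[0,1]^d$ and let $\mu$ be Lebesgue measure. Suppose the densities are bounded by $C$, and*
$$\|Q(\cdot\,|\,s,a)-Q(\cdot\,|\,s',a)\|_{TV}\le L_Q\|s-s'\|,$$
*with the Euclidean norm on the right. Allow expressions to contain a fixed cosine basis. Then Algorithm 1, fitting in that basis, solves the MDP at cost*
$$(2d)^{b(1+C^2L_Q^2)}(CH)^b\,\varepsilon^{-2-\kappa}\log(2/\delta),$$
*where $b$ depends only on $A$ and $\kappa>0$.*

## IV. Analysis of the Ladder Iteration

Fix an exponent $\alpha>2$. The following quantity tracks the cost of evaluation.

**Definition 3.** A function $f$ has *weight* $W$ if $\|f\|_\infty\le W$ and, for every $0<\sigma<W$, it can be evaluated at any point with RMS error at most $\sigma$ in $(W/\sigma)^\alpha$ operations. For $\sigma\ge W$, the estimate $0$ is used at no cost.

**Lemma 5.** *There is $\lambda=\lambda(A,\alpha)\ge1$ with the following property. If $f$ and $f_j$ have weights $W$ and $W_j$, then:*

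*(i) $\sum_{j=1}^nw_jf_j$ has weight $\lambda n\sum_j|w_j|W_j$;*

*(ii) $\chi\circ f$ has weight $\lambda\,\mathrm{Lip}(\chi)\,W$, for an elementary Lipschitz map $\chi$ with $\chi(0)=0$;*

*(iii) $Tf$ has weight $\lambda(1+W)$.*

We write $W(f)$ for the weight that these rules assign to an expression.

**Lemma 6.** *Let $f$ have weight $W\ge1$, let $\|f\|_\infty\le G$, and let $0<\zeta\le1\le G$. With probability at least $1-\delta$, the integral of $f$ under $\bar\mu$ or $\bar\nu$ can be estimated within $\zeta$ in*
$$O\big((G/\zeta)^2(W/\zeta)^\alpha\log(2/\delta)\big)$$
*operations.*

Both lemmas are proved in the appendix. Lemma 6 also covers inner products of bounded expressions, since $4fg=(f+g)^2-(f-g)^2$.

### A. A general complexity bound

Each fitting rule is analyzed in a seminorm $\|\cdot\|_*\le\|\cdot\|_\infty$. Call $f$ *admissible* if
$$f=Qh,\qquad |h|\le\max_a|g(\cdot,a)|\quad\text{for some bounded }g\text{ with }\|g\|_*\le1 .$$
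This notion does not depend on the pass. Let $U$ be the maximum of $1$ and the weights in the current dictionary.

**Assumption 2.** Admissible functions satisfy $\|f\|_\infty\le M$. There are constants $R\ge0$ and $L\ge1$, with $U\le L$ initially, such that the following holds for any prescribed $\delta'\in(0,1)$. If all inputs so far were admissible and all earlier calls were *good*, then the current call is good with conditional probability at least $1-\delta'$. Along a sequence of good calls:

- (a) An acceptance returns $\phi$ with $\|f-\phi\|_*\le\rho$ and $W(\phi)\le LU$.
- (b) A rejection adds entries of weight at most $L(U+W(f))$. There are at most $R$ rejections in total.
- (c) A call takes at most $L^{R+1}(U+W(f))^\alpha\log(2/\delta')$ operations.

For our rules, a call is good when all its uses of Lemma 6 succeed. Each use draws fresh samples.

**Lemma 7.** *Under Assumption 2, suppose a pass starts with $\|\bar q-q^*\|_\infty\le\Delta$. As long as the calls are good, every submitted function is admissible. If the pass is completed with good calls, the new $\bar q$ is within $\omega\Delta$ of $q^*$.*

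*Proof.* Let $u^*=(q^*-\bar q)/\Delta$. Then $\|u^*\|_\infty\le1$ and $Fu^*=u^*$. By (1),
$$Fu-Fu'=Qh\quad\text{with}\quad|h|\le\gamma\max_a\big|[u]_1-[u']_1\big|\le\gamma\max_a|u-u'|.\tag{2}$$
Thus $F$ is a $\gamma$-contraction. Taking $u'=u^*$ also gives $\|Fu\|_\infty\le3$ for every $u$.

We claim that throughout the pass
$$\|u^{i+1}-u^i\|_*\le3\rho^i,\qquad0\le i<m.\tag{3}$$
This holds at the start. Suppose it holds before a step. By (2), each
$$f^i=(Fu^i-Fu^{i-1})/(3\rho^{i-1})$$
is admissible. After the step, $u^1-u^0=y^1$ has norm at most $3$. For $i\ge1$,
$$u^{i+1}-u^i=3\rho^{i-1}(f^i-\phi^i),$$
which has norm at most $3\rho^i$ by (a). This proves (3).

The new top rung is $Fu^{m-1}$. By (2) and (3), the function $(Fu^m-Fu^{m-1})/(3\rho^{m-1})$ is admissible. Hence
$$\|Fu^{m-1}-u^*\|_\infty\le3M\rho^{m-1}+\gamma\|u^m-u^*\|_\infty .$$
After $K$ steps, therefore,
$$\|u^m-u^*\|_\infty\le\gamma^K+3MH\omega^2/\rho\le\omega/2+\omega/2 .\qquad\blacksquare$$

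**Theorem 8.** *There are $\Lambda=\Lambda(A,\alpha)>1$ and $b=b(A,\alpha,\rho)$ such that, under Assumption 2, Algorithm 1 solves the MDP at cost*
$$(2LMH)^{b(R+1)}\,\varepsilon^{-\alpha(1+\beta)}\log^2(3/\varepsilon)\log(2/\delta),\qquad\beta=\frac{2\log\Lambda}{\log(1/\rho)} .$$

*Proof.* The number $S$ of completed passes satisfies $\omega^{-(S-1)}<H/\varepsilon$. While the calls are good, at most $R$ passes are abandoned, so there are at most $(R+S)Km$ calls. Take $\delta'=\delta/((R+S)Km)$. By Lemma 7 and a union bound over the first bad call, all calls are good with probability at least $1-\delta$. On this event $\|\hat q-q^*\|_\infty\le\varepsilon$. It remains to bound the weights on the same event.

At the start of a pass, put
$$Z=\max\{1,\ W(\bar q),\ \Delta LU\}.$$
By Lemma 5, $\Delta W(Fu)\le\lambda_1(Z+\Delta W(u))$ for a constant $\lambda_1=\lambda_1(A,\alpha)$. By (a), each sum of corrections in Step 2 has weight at most $3\lambda m^2Z/\Delta$.

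Let $z_i$ be the maximum of $\Delta W(u^i)$ over all steps of the pass. The bottom rung is a sum of corrections. Rung $i\ge1$ is such a sum plus $F$ applied to the previous rung $i-1$. Hence
$$z_0\le3\lambda m^2Z,\qquad z_i\le\lambda_2(m^2Z+z_{i-1}),$$
with $\lambda_2=\lambda_2(A,\alpha)$. This recursion runs over the rungs, and the number of steps $K$ does not appear in it. For a suitable $\Lambda(A,\alpha)$, it gives
$$W(\bar q+\Delta u^m)\le\Lambda^mZ,\qquad\Delta W(f^i)\le(\Lambda/\rho)^mZ.\tag{4}$$

A completed pass leaves the dictionary unchanged and decreases $\Delta$. It therefore multiplies $Z$ by at most $\Lambda^m=\omega^{-\beta}$. By (b) and (4), an abandoned pass multiplies $Z$ by at most
$$2L^2(\Lambda/\rho)^m=2L^2\omega^{-\beta-2}.$$
Initially $Z\le HL^2$, and minimality of $m$ gives $\omega^{-1}\le6MH\rho^{-3/2}$. So at all times
$$Z\le HL^2\,(2L^2\omega^{-\beta-2})^R\Big(\frac H{\varepsilon\omega}\Big)^\beta\le(2LMH)^{O(R+1)}\varepsilon^{-\beta},$$
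with constants depending only on $A$, $\alpha$ and $\rho$.

During a pass $\Delta>\varepsilon$. Thus $U$ and all $W(f^i)$ are at most $(2LMH)^{O(R+1)}\varepsilon^{-1-\beta}$. The number of calls is at most $(2LMH)^{O(R+1)}\log(3/\varepsilon)$, so (c) gives the stated cost. Evaluating $\hat q$ takes at most $(Z/\varepsilon)^\alpha$ operations, which obeys the same bound. $\blacksquare$

### B. Proofs of Theorems 1(i), 2 and 4

We use two standard facts. On a standard Borel space, the absolutely continuous part of a kernel has a jointly measurable density. The squared Hilbert–Schmidt norm of an integral operator equals the integral of its squared kernel.

*Proof of Theorem 1(i).* Take $\alpha=3$ and
$$\|f\|_*=\max\big\{\|f\|_{\mathcal L_p(\bar\nu)},\ \|f\|_\infty/M\big\}.$$
In this proof, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L_2(\bar\nu)$.

*Splitting the kernel.* Fix $(s,a)$. Let $B$ be the union of a $\mu$-null set carrying the singular part of $Q(\cdot\,|\,s,a)$ and the set where its density exceeds $1/\theta$. Then $\mu(B)\le\theta$, so the complement of $B$ has probability at least $\theta$. Restrict $Q(\cdot\,|\,s,a)$ to that complement and scale it down to mass $\theta$. This gives a decomposition $Q=Q_1+Q_2$ into nonnegative kernels. Here $Q_1$ has mass $\theta$ and density at most $1/\theta$, while $Q_2$ has mass $1-\theta$.

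Let $f=Qh$ be admissible. Then $\|h\|_\infty\le M$ and $\int|h|^pd\nu\le A$. In particular, $\|f\|_\infty\le M$. Since $\mu\le2\nu$,
$$\|Q_1h\|_\infty\le\theta^{-1}\int|h|\,d\mu\le D.$$
Every dictionary entry $\phi$ is also bounded by $D$, so
$$\|f-\phi\|_\infty\le(1-\theta)M+2D=\rho M.\tag{5}$$
Write $\ell(\phi)=\int(f-\phi)^pd\bar\nu$. An accepted entry has $\ell(\phi)\le\rho^p$, which together with (5) gives $\|f-\phi\|_*\le\rho$.

Hölder's inequality gives $|Q_2h|^p\le(1-\theta)^{p-1}Q|h|^p$. Also $\nu\bar Q\le2\nu$. Therefore
$$\ell(Q_1h)=\int|Q_2h|^pd\bar\nu\le2A(1-\theta)^{p-1}\le\rho^p/4.\tag{6}$$

*A finite net.* Let $\mathcal K$ be the set of all functions $Q_1h$ that arise in this way. The operator $Q_1:\mathcal L_2(\mu)\to\mathcal L_2(\bar\nu)$ has Hilbert–Schmidt norm at most $1$, so its $j$th singular value is at most $j^{-1/2}$. Hence $\mathcal K$ lies within $\eta/4$ of a subspace of dimension at most $j_0=\lceil(4M/\eta)^2\rceil$.

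An $\eta$-separated subset of $\mathcal K$ projects to an $\eta/2$-separated subset of the ball of radius $D$ in that subspace. By comparing volumes, $\mathcal K$ has an $\eta$-net $\Xi\subset\mathcal K$ with
$$|\Xi|\le(1+4D/\eta)^{j_0}.$$

*Counting rejections.* Define the potential
$$\Phi=\sum_{\xi\in\Xi}\min_\phi\|\phi-\xi\|_2^2,$$
where the minimum is over the dictionary. Initially $\Phi\le|\Xi|D^2$. No term ever increases, because entries are never removed.

Suppose $f=Qh$ is rejected. Choose $\xi\in\Xi$ within $\eta$ of $Q_1h$, and let $\phi$ be the entry nearest to $\xi$. Rejection means that $\ell(\phi)\ge3\rho^p/4$. Put $G=((f-\phi)/M)^{p-1}$, so that $|G|\le1$ by (5). Convexity of $x\mapsto x^p$ and (6) give
$$pM^{p-1}\langle G,\,Q_1h-\phi\rangle\ge\ell(\phi)-\ell(Q_1h)\ge\rho^p/2 .$$
Thus $\langle G,Q_1h-\phi\rangle\ge2\eta$, and so $\langle G,\xi-\phi\rangle\ge\eta$. Since $|\xi|\le D$, clipping cannot increase the distance to $\xi$. Hence
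$$\|\phi^+-\xi\|_2^2\le\|\phi+\eta G-\xi\|_2^2\le\|\phi-\xi\|_2^2-\eta^2 .$$
Each rejection thus lowers $\Phi$ by at least $\eta^2$. The number of rejections is at most
$$R=\big\lceil(1+4D/\eta)^{j_0}D^2/\eta^2\big\rceil,$$
which depends only on $A$ and $\theta$.

*Weights and cost.* The dictionary has at most $2^R$ entries. By Lemma 5 and (5), both $\phi^+$ and $(f-\phi)^p$ have weight $O(U+W(f))$, and the latter is bounded by $M^p$. Lemma 6 now verifies the rest of Assumption 2, with $L$ depending only on $A$ and $\theta$. Theorem 8 completes the proof. $\blacksquare$

*Proof of Theorem 2.* Take $\alpha=2+\kappa/3$. Since $\Lambda$ does not depend on $\rho$, we can choose $\rho$ so small that $\alpha\beta\le\kappa/3$. Constants below depend only on $A$ and $\kappa$.

Let $\|\cdot\|_*=\|\cdot\|_2$ be the norm of $\mathcal L_2(\bar\mu)$. An admissible $f=Qh$ has $\int h^2d\mu\le A$. By Cauchy–Schwarz and Assumption 1, $\|f\|_\infty\le\sqrt{AC}=M$.

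*Counting rejections.* Suppose $f_1=Qh_1,\dots,f_n=Qh_n$ were rejected, producing entries $\psi_1,\dots,\psi_n$. Let $\psi_j^\perp$ be the component of $f_j$ orthogonal to $\psi_1,\dots,\psi_{j-1}$. Then $\psi_j-\psi_j^\perp$ lies in the span of these earlier entries and has norm at most $\tau$. Consequently the $\psi_j^\perp$ are mutually orthogonal. Rejection implies $\|\psi_j\|_2\ge\rho/2$, so $\|\psi_j^\perp\|_2\ge\rho/4$.

For the orthonormal functions $e_j=\psi_j^\perp/\|\psi_j^\perp\|_2$, we obtain
$$\rho/4\le\langle e_j,Qh_j\rangle\le\sqrt A\,\|Q^*e_j\|_{\mathcal L_2(\mu)},$$
where $Q^*$ is the adjoint of $Q:\mathcal L_2(\mu)\to\mathcal L_2(\bar\mu)$. The sum of the squares $\|Q^*e_j\|^2$ is at most the squared Hilbert–Schmidt norm of $Q$, which is at most $C$. Therefore $n\le16AC/\rho^2\le R$.

*Weights and cost.* For $w\in\mathbb R^n$ with Euclidean norm $|w|$,
$$\Big\|\sum_jw_j\psi_j\Big\|_2\ge(\rho/4-\tau\sqrt n)\,|w|\ge\rho|w|/8 .$$
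Also $\|\psi_j\|_2\le M+1$. The eigenvalues of the Gram matrix therefore lie between $\rho^2/64$ and $R(M+1)^2$. It follows that Step 1 succeeds once all $\langle\psi_i,\psi_j\rangle$ and $\langle\psi_j,f\rangle$ are known within a tolerance $(2C)^{-O(1)}$.

The resulting coefficients satisfy $|w|\le8(M+1)/\rho$. By Lemma 5, the weight bounds in (a) and (b) hold with $L=(2C)^{O(1)}$. The coefficient bound also gives
$$\|\phi\|_\infty\le(2C)^{O(1)}\max_j\|\psi_j\|_\infty .$$
By induction, all entries and residuals are bounded by $(2C)^{O(R+1)}$. Applying Lemma 6 to the $O(R^2)$ integrals of a call gives (c), again with $L=(2C)^{O(1)}$.

Finally $R=O(C)$, so Theorem 8 gives the result. $\blacksquare$

*Proof of Theorem 4.* Keep $\alpha$, $\rho$, $M$ and the norm from the preceding proof. Let $f=Qh$ be admissible, and put $t=4AC/\rho$. Write $h=h_1+h_2$ with $h_1=h\mathbf 1\{|h|\le t\}$. Then
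$$\|Qh_2\|_\infty\le C\int|h_2|\,d\mu\le CA/t=\rho/4,$$
and each $Qh_1(\cdot,a)$ is $2tL_Q$-Lipschitz.

Let $e_j$, for $j\in\mathbb N_0^d$, be the orthonormal basis with $e_j(s)$ proportional to $\prod_l\cos(\pi j_ls_l)$. For Lipschitz $g$,
$$\sum_j\pi^2|j|^2\langle g,e_j\rangle^2=\int|\nabla g|^2d\mu.$$
Take $k=1+\lceil(8tL_Q/(\pi\rho))^2\rceil$. As the dictionary, use the orthonormal functions $\sqrt A\,e_j(s)\mathbf 1\{a=a'\}$ with $|j|^2\le k$ and $a'\in\mathbb A$. There are $J\le A(d+1)^k$ of them. Each is bounded by $\sqrt A\,2^{k/2}$ and is computable in $O(d)$ operations.

The function $Qh_1$ lies within $\rho/4$ of their span, so $f$ lies within $\rho/2$ of it. Estimating each coefficient of $f$ within $\rho/(2\sqrt J)$ therefore gives $\|f-\phi\|_2\le\rho$. This rule always accepts. By Lemmas 5 and 6, it satisfies Assumption 2 with $R=0$ and $L=(2d)^{O(k)}(2C)^{O(1)}$. Apply Theorem 8. $\blacksquare$

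## V. Lower Bounds

If two MDPs have values at $s_0$ that differ by more than $H/3$, a coarse estimator distinguishes them with probability at least $3/4$. Its transcripts on the two are then at total variation distance at least $1/2$. The same holds for two random MDPs whose values are separated in this way.

The first proof embeds the tree example of [6] in $\mathcal P$.

*Proof of Theorem 1(ii).* We first show that for any $n$ and $\zeta\in(0,1)$ there are $P_1,\dots,P_n\in\mathcal P$ and disjoint sets $B_1,\dots,B_n$ with $P_i(B_i)\ge1-\zeta$.

Choose any $P_1$, and let $E_1=\mathbb S$. Given $P_1,\dots,P_k$, Doeblin's condition fails for their average and $\theta=\zeta/n^2$. This yields $P_{k+1}$ and $E_{k+1}$ with
$$P_{k+1}(E_{k+1})\ge1-\zeta/n,\qquad P_i(E_{k+1})\le\zeta/n\quad(i\le k).$$
The sets $B_i=E_i\setminus\bigcup_{j>i}E_j$ have the required property.

Let $h=\lfloor H\rfloor-2$. Index such pairs by the nodes of a binary tree of depth $h$, together with a goal and a trap. The cost is $0$ on $B_{\rm goal}$ and $1$ elsewhere, and $s_0$ lies in the set of the root. Define an MDP $\mathsf M_0$ as follows.

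- From the set of an internal node, the first action draws from the law of its left child. Every other action draws from the law of its right child.
- From $B_{\rm goal}$, the next state has law $P_{\rm goal}$.
- From every other state, it has law $P_{\rm trap}$.

For a leaf $w$, let $\mathsf M_w$ be the same MDP, except that $B_w$ leads to $P_{\rm goal}$.

The chance that one of the first $t$ transitions misses its intended set is at most $t\zeta$. Hence $v^*(s_0)\ge H-\zeta H^2$ in $\mathsf M_0$, whereas
$$v^*(s_0)\le H-H\gamma^{h+1}+\zeta H^2\quad\text{in }\mathsf M_w.$$
Since $\gamma^{h+1}\ge\gamma^{H-1}\ge1/e$, the gap exceeds $H/3$ for small $\zeta$.

Run an algorithm with $N$ queries on $\mathsf M_0$. For some leaf $w$, it queries $B_w$ with probability at most $N2^{-h}$. Until it does, its runs on $\mathsf M_0$ and $\mathsf M_w$ can be coupled to agree. Thus $N\ge2^{h-1}\ge2^{H-4}$. $\blacksquare$

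The second proof uses a slowly advancing combination lock with hidden stages, following the construction for low-rank MDPs in [12].

*Proof of Theorem 3.* Let $r=n/(H-1)\le1$ and $s_0=0$. Split $(0,1]$ into a goal interval of length $1/(n+2)$ and $(n+1)J$ equal cells. The cost is $0$ on the goal and $1$ elsewhere.

Assign the types $0,\dots,n-1$ and "dead" to the cells uniformly at random, with $J$ cells of each type. The goal has type $n$. Give $s_0$ and each cell an independent *key*, uniform on two fixed actions.

At a state of type $i<n$, the key action leads to type $i+1$ with probability $r$ and to type $i$ otherwise. Any other action leads to the dead type. The dead and goal types are absorbing. The next state is uniform on the set of its type, so all densities are at most $n+2\le C$.

Consider two hypotheses: $s_0$ is dead, or $s_0$ has type $0$. Under the first, $v^*(s_0)=H$. Under the second, always playing the key gives
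$$H-v^*(s_0)\ge H\Big(\frac{\gamma r}{1-\gamma+\gamma r}\Big)^n=H\Big(\frac n{n+1}\Big)^n>H/3 .$$

*An ideal experiment.* An algorithm with $N$ queries sees at most $2N$ cells. Reveal the type and key of a cell, for the analysis only, when the cell is first seen. In the ideal experiment:

- a new cell chosen by the algorithm receives an independent uniform type;
- a transition to a non-goal type returns a uniformly chosen unseen cell, which receives that type.

Draws from $\mu$ can be treated as choices of the algorithm. In the true experiment, the unseen cells remain exchangeable given the past. So each of the at most $2N$ steps above differs from its ideal version by at most $2N/J$ in total variation. Under either hypothesis, the two experiments are therefore within $4N^2/J$.

*Coupling the hypotheses.* Run the ideal experiment with $s_0$ dead. The queries at $s_0$ and its descendants form a tree with at most $N$ edges, each labeled by an action. This run does not use the keys of the nodes of that tree.

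Now attach independent keys to the nodes and independent coins of bias $r$ to the edges. These generate the run under the second hypothesis, which agrees with the first until some descendant reaches the goal. A given node at depth $t$ is the first goal on its path with probability
$$2^{-t}\binom{t-1}{n-1}r^n(1-r)^{t-n}\le r^n/2$$
if $t\ge n$, and with probability zero otherwise. The two ideal transcripts are thus within $Nr^n/2$.

We conclude that $1/2\le Nr^n/2+8N^2/J$. Letting $J\to\infty$ gives $N\ge r^{-n}$. $\blacksquare$

## VI. Conclusion

Among classes of MDPs defined by their possible next-state laws, Doeblin's condition marks the boundary between polynomial and exponential dependence on the horizon. On the polynomial side, the simulator itself supplies a sufficient dictionary, whose size does not depend on the horizon, the accuracy or the dimension. For densities bounded by $C$, the optimal horizon exponent has order $C$.

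These are complexity results. The constants are large, and we make no claim about practical running times. We have not determined the best dependence of the exponents on $\theta$ or on the number of actions. It also remains open whether a multi-step Doeblin condition suffices. That case would be relevant to systems with noise only in the actuators, such as the cart-pole in [1].

## Appendix: Supplement for Section IV

*Proof of Lemma 5.* The supremum norm bounds are immediate.

(i) Let $W_0=\sum_j|w_j|W_j$. If $\sigma\ge W_0$, return $0$. Otherwise evaluate each $f_j$ with RMS error $\sigma W_j/W_0$. By Minkowski's inequality, the total RMS error is at most $\sigma$. The cost is $O(n)(W_0/\sigma)^\alpha$.

(ii) Evaluate $f$ with RMS error $\sigma/\mathrm{Lip}(\chi)$, and apply $\chi$.

(iii) One query evaluates $c$. By (i), it suffices to show that $QVf$ has weight $O(W)$. Let $\sigma<W$, and set
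$$\sigma_l=2^l\sigma/(2\sqrt A).$$
Let $l^*$ be the first index with $\sigma_{l^*}\ge W$. At a state $x$, let $\hat V_l(x)$ be the minimum over actions of evaluations of $f(x,\cdot)$ with RMS error $\sigma_l$. By (1), its RMS distance from $Vf(x)$ is at most $\sqrt A\,\sigma_l=2^{l-1}\sigma$. Also $\hat V_{l^*}=0$.

Draw independent states $X_{l,i}\sim Q(\cdot\,|\,s,a)$. Using independent evaluations, return
$$\sum_{l<l^*}\frac1{n_l}\sum_{i=1}^{n_l}\big(\hat V_l(X_{l,i})-\hat V_{l+1}(X_{l,i})\big),\qquad n_l=\Big\lceil\frac{3\cdot2^{l(\alpha+2)/2}}{1-2^{-(\alpha-2)/2}}\Big\rceil .$$
The mean telescopes to $\mathbb E\hat V_0(X_{0,1})$, so the bias is at most $\sigma/2$. A summand at level $l$ has second moment at most $\frac94 4^l\sigma^2$. The variance is therefore at most
$$\tfrac94\sigma^2\sum_l4^l/n_l\le\tfrac34\sigma^2,$$
and the RMS error is at most $\sigma$.

Since $\sigma_l<W$ for $l<l^*$, one summand costs $O(A)(W/\sigma_l)^\alpha$ operations. The total is at most a constant depending on $A$ and $\alpha$, times
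$$(W/\sigma)^\alpha\sum_{l\ge0}2^{-l(\alpha-2)/2}.$$
The series converges because $\alpha>2$. $\blacksquare$

*Proof of Lemma 6.* Draw $\lceil(8G/\zeta)^2\rceil$ independent points, evaluate $f$ at each with RMS error $\zeta/8$, and average. The result has RMS error at most $\zeta/4$, so it is within $\zeta$ with probability at least $15/16$. The median of $O(\log(2/\delta))$ independent repetitions fails with probability at most $\delta/2$.

For $\bar\nu$, each point requires a geometric number of queries. A Chernoff bound shows that $n$ points take $O(n+\log(2/\delta))$ operations, except with probability $\delta/2$. $\blacksquare$
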